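# Worst-Case Migration of Discrete-Time Distributed Population Dynamics in Separable Concave Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterates of discrete-time distributed population dynamics are feasible allocations, so they can be applied to a physical system as they are computed. We ask how much of the resource is then moved in total. We consider $n\geq 3$ strategies on a connected graph, fitness functions that are separable, non-increasing and Lipschitz, and step sizes that satisfy a no-overshoot condition. The worst case is taken over fitness functions, pairwise comparison protocols, time-varying link weights and initial states. We prove that the worst-case migration per unit of mass is exactly $n(n-1)/2$ on paths and rings, and strictly larger on every other graph. It never exceeds $2^{n-1}-1$, which is its value on stars and complete graphs. Our main result is that it is exponential in $n$ on every bridgeless graph other than the ring, so a single chord changes the growth from quadratic to exponential. The lower bounds use designed fitness functions, together with either the Smith protocol on switching links or a designed time-invariant protocol on fixed links.

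**Keywords—** Distributed resource allocation; Population dynamics; Switching networks; Discrete-time systems.

## 1 Introduction

In a population game, a mass of agents spreads over finitely many strategies by comparing payoffs [12]. When switches are restricted to the links of a graph, the dynamics become a distributed method for resource allocation [1]. Martinez-Piazuelo, Diaz-Garcia, Quijano and Giraldo [11] formulate these dynamics in discrete time for a general family of protocols, and give step sizes under which every iterate is feasible. If the iterates are applied, however, each switch is a shipment across a link, and the same unit of resource may be shipped many times. Convergence to a set of equilibria, as studied in [11] and, in continuous time, in [10], does not bound this cost. We therefore ask for the largest possible total migration on a given network.

The closest results concern averaging systems. In a separable concave game the fitness values follow such a system, with coefficients that involve the slopes of the fitness functions. Hendrickx and Tsitsiklis [8] show that the total interaction is finite in continuous time under a cut-balance condition. Chazelle [3] bounds the $s$-energy of a symmetric averaging system by $(3/\rho s)^{n-1}$, where $\rho$ is a lower bound on the nonzero coefficients. Güntürk and Thao [5] prove that unrestricted relaxed projections onto subspaces have finite length, which relates to affine fitness functions. For $N$ indivisible agents on $n$ resources, Ieong et al. [9] bound the number of improving switches by $N^2n$. These results give no constant that is independent of the slopes, the protocol and the granularity of the population, and they do not distinguish among topologies. Topology is central to the water transport problem of Häggström and Hirscher [6] (see [4, 13] for recent progress), but there the tanks are identical and the goal is to raise one level.

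This paper makes three contributions, all for separable concave games with Lipschitz fitness functions and under the step size condition (3). First, we determine the worst-case migration exactly for paths, rings and graphs with a dominating node, and we show that these are the two extreme values. Second, we prove that paths and rings are the only minimizers. Third, we prove an exponential lower bound for every graph that is not a ring, unless a single chain of bridges contains almost all of its nodes. To our knowledge, this dependence on the topology has not been studied before.

Section 2 defines the problem. Section 3 states the results, and Section 4 illustrates them. Section 5 lists what remains open. The proofs are given in the appendices.

## 2 Distributed Population Dynamics: From Trajectories to Migration

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected simple graph on the strategies $\mathcal V=\{1,\dots,n\}$, with $n\geq3$. A ring is a cycle graph. The states of a population of mass $m>0$ form the set
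$$\Delta=\Big\{\mathbf x\in\mathbb R^n_{\geq0}:\sum_{i\in\mathcal V}x_i=m\Big\}.$$

**Standing Assumption 1:** Each fitness function $f_i$ depends only on $x_i$, and it is non-increasing and $L$-Lipschitz on $[0,m]$ for some $L>0$.

Thus the game has a separable concave potential. As in [11], agents use a generalized pairwise comparison protocol $\rho_{ij}=\phi(i,j)|f_j-f_i|_+$, where $\phi(i,j)=\phi(x_i,x_j,f_i,f_j)\geq0$ and $|\cdot|_+=\max(\cdot,0)$. The Smith protocol is $\phi=1$. The weights $w_{ij}[k]=w_{ji}[k]\geq0$ vanish outside $\mathcal E$ and may otherwise vary freely with time. The mass that moves from $i$ to $j$ at time $k$ is
$$q_{ij}[k]=\epsilon\, w_{ij}[k]\,x_i[k]\,\phi(i,j)\,|f_j-f_i|_+,\tag{1}$$
where $\epsilon>0$ is the step size, and the dynamics are
$$x_i[k+1]=x_i[k]+\sum_{j\in\mathcal V}\big(q_{ji}[k]-q_{ij}[k]\big),\quad\forall i\in\mathcal V.\tag{2}$$

If $f_i<f_j$, set $\theta(i,j)=\theta(j,i)=x_i\phi(i,j)$. In a tie, use the average of $x_i\phi(i,j)$ and $x_j\phi(j,i)$. The link $\{i,j\}$ then carries the mass $\epsilon w_{ij}\theta(i,j)|f_i-f_j|$. Let $\ell_{ii}=\sum_{j\neq i}w_{ij}\theta(i,j)$.

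**Standing Assumption 2:** $\mathbf x[0]\in\Delta$, and at every time $k$,
$$\epsilon\sum_{j\in\mathcal V}w_{ij}\phi(i,j)|f_j-f_i|_+\leq1,\qquad 2\epsilon L\ell_{ii}<1,\qquad\forall i\in\mathcal V.\tag{3}$$

**Remark 1:** The first inequality keeps the state in $\Delta$, and the second prevents overshoot. In the setting of [11, Theorem 2], both hold for half of any step size allowed there. Section 4.2 shows that some reduction of that step size is necessary.

**Definition 1:** The *total migration* of a trajectory is
$$\mathcal M=\sum_{k\geq0}\sum_{i,j\in\mathcal V}q_{ij}[k].$$
The *migration number* $\mu(\mathcal G)$ is the supremum of $\mathcal M/m$ over all masses, fitness functions, protocols, weights, step sizes and initial states that satisfy the Standing Assumptions.

The ratio $\mathcal M/m$ is the average number of switches per agent over the infinite horizon.

## 3 Analysis of the Total Migration

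### 3.1 Reduction to Downhill Transfers

Regard strategy $i$ as a tank with level $h_i(x_i)=-f_i(x_i)$. Given continuous non-decreasing level functions, a *downhill transfer* moves a positive mass from a node $i$ to a neighbor $j$, and produces a state $\mathbf x'\in\Delta$ with $h_i(x_i')>h_j(x_j')$. A *downhill sequence* is a finite sequence of such transfers. Its migration is the sum of the masses moved.

**Lemma 1:** Every finite portion of a trajectory of (2) can be replaced by a downhill sequence with the same initial state, final state and migration.

*Proof:* See Appendix A.1. ■

**Lemma 2:** Fix positive nominal weights on $\mathcal E$, a downhill sequence with migration $M$, and $\eta>0$. Each of the following classes contains a trajectory of the same mass that satisfies the Standing Assumptions and has $\mathcal M>M-\eta$:

- the Smith protocol, with time-varying weights between zero and the nominal ones;
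- time-invariant protocols with smooth $\phi>0$, with the weights fixed at the nominal ones.

In both cases $\mathbf x[0]$ can be taken in the interior of $\Delta$, and the potential can be taken smooth and strongly concave.

*Proof:* See Appendix A.2. ■

**Remark 2:** By Lemmas 1 and 2, $\mu(\mathcal G)$ is the supremum of the migration per unit mass over downhill sequences. It is unchanged if Definition 1 is restricted to either class of Lemma 2. In particular, our lower bounds hold in the fixed-graph model of [11].

### 3.2 Extremal Network Analysis

The upper bounds rest on a property of rings and complete graphs: a downhill transfer cannot split the set of tanks above a given level into more components.

**Lemma 3:** Let $\mathcal H$ be a ring or a complete graph on $\mathcal V$ that contains $\mathcal G$. Then $\mu(\mathcal G)$ is at most the number of nonempty connected node sets of $\mathcal H$ that avoid a given node. This number is $\binom n2$ for the ring and $2^{n-1}-1$ for the complete graph.

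*Proof:* See Appendix A.3. ■

The lower bounds use a model with indivisible tokens. In a *slot system*, each node has finitely many slots, and all slots have distinct real heights. The tokens of a node occupy its lowest slots, one per slot. A node is *idle at height $t$* if exactly its slots below $t$ are occupied. A node without slots is idle at every height.

A *route* is a triple $(a,b,U)$, with distinct nodes $a,b\notin U$, of one of two kinds. Either $U=\emptyset$ and $\{a,b\}$ is a link, or $U$ is connected and contains a neighbor of $a$ and a neighbor of $b$. A *jump* along the route moves the top token of $a$ to the lowest vacant slot of $b$. It is allowed if, for some $t$ that is not a slot height, the token is above $t$, the vacancy is below $t$, and every node of $U$ is idle at $t$.

A *gadget* for $(a,b,U)$ consists of a slot system on $U$ and a finite sequence of jumps that starts and ends with $U$ empty. Here $a$ is an unlimited source above all slots, and $b$ is an unlimited sink below them. The jumps use routes $(a',b',U')$ with $a'\in U\cup\{a\}$, $b'\in U\cup\{b\}$ and $U'\subseteq U$.

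**Definition 2:** Worths are assigned to routes inductively. A link is *worth* $1$. A route with $U\neq\emptyset$ is *worth* $\gamma\geq0$ if it has a gadget that delivers $N_0\geq1$ tokens by jumps whose previously assigned worths sum to at least $\gamma N_0$.

**Lemma 4:** In a slot system with $N$ tokens, the worths of any finite sequence of jumps sum to at most $\mu(\mathcal G)N$.

*Proof:* See Appendix A.4. ■

**Theorem 1:** Under the Standing Assumptions, every connected graph with $n\geq3$ nodes satisfies
$$\frac{n(n-1)}2\leq\mu(\mathcal G)\leq2^{n-1}-1.$$
The lower bound is an equality if and only if $\mathcal G$ is a path or a ring. The upper bound is an equality if some node is adjacent to all the others.

*Proof:* See Appendix A.5. ■

**Remark 3:** Since $\sum_k\|\mathbf x[k+1]-\mathbf x[k]\|_1\leq2\mathcal M$, every trajectory that satisfies the Standing Assumptions converges to a single state, under arbitrary switching of the links. The limit need not be a Nash equilibrium.

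### 3.3 Exponential Growth Analysis

On a star, each additional leaf can relay every shipment and so double its cost. A ring with one chord has only two branching nodes, so one might expect a polynomial bound there. That expectation fails because a single side tank can be reused at many scales.

**Definition 3:** A *fork of size $r$* consists of adjacent nodes $o,c$ and disjoint sets $A,B\subseteq\mathcal V\setminus\{o,c\}$, of $r$ nodes each, such that $A\cup\{o\}$ and $B\cup\{o\}$ are connected.

**Lemma 5:** If $\mathcal G$ has a fork of size $r\geq1$, then $\mu(\mathcal G)\geq3\,(4/3)^{r/2}$.

*Proof:* See Appendix A.6. ■

Let $\beta(\mathcal G)$ be the largest number of nodes on a path whose nodes all have degree two in $\mathcal G$ and lie on no cycle. Set $\beta(\mathcal G)=0$ if there is no such node.

**Theorem 2:** Under the Standing Assumptions, every connected graph with $n\geq3$ nodes that is not a ring satisfies
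$$\mu(\mathcal G)\geq(4/3)^{(n-\beta(\mathcal G))/16}.$$

*Proof:* See Appendix A.7. ■

**Corollary 1:** Let $\mathcal G$ be bridgeless, i.e., connected after the removal of any one link. Then either $\mathcal G$ is a ring and $\mu(\mathcal G)=n(n-1)/2$, or
$$(4/3)^{n/16}\leq\mu(\mathcal G)\leq2^{n-1}-1.$$

*Proof:* Every node lies on a cycle, so $\beta(\mathcal G)=0$. Apply Theorems 1 and 2. ■

**Remark 4:** These are worst-case statements. The constructions use fitness functions whose slopes vary greatly, and they activate the links in a prescribed order. We claim no exponential lower bound for the Smith or replicator protocols with fixed weights.

## 4 Illustrative Examples

### 4.1 Adding a Redundant Link

Take the ring $0,1,\dots,n-1$ and add a chord from $0$ to a node $z$, where by symmetry $2\leq z\leq\lfloor n/2\rfloor$. Let $o=0$, $c=1$ and $B=\{2,\dots,\lfloor n/2\rfloor\}$, and let $A$ consist of the last $\lfloor n/2\rfloor-1$ nodes. This is a fork of size $\lfloor n/2\rfloor-1$. For $n=200$, the ring has $\mu=19\,900$, whereas Lemma 5 gives $\mu>4.5\times10^6$ after any chord is added.

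### 4.2 The Role of the Step Size

Consider two strategies on a single link, with $w_{12}=1$, $f_i=-x_i$ and $\phi(i,j)=1/\max\{x_i,x_j\}$. Then $\theta=1$, and [11, Theorem 2] allows every $\epsilon\in(0,1)$. Each step multiplies $x_1-x_2$ by $1-2\epsilon$. Hence, for $1/2<\epsilon<1$,
$$\mathcal M=\frac{\epsilon\,|x_1[0]-x_2[0]|}{2(1-\epsilon)},$$
which is unbounded as $\epsilon\to1$. No uniform bound holds over that whole range of step sizes.

### 4.3 Finite Populations

Let $N$ identical agents choose among $n$ resources with non-decreasing congestion costs, switching only along links. Give the $p$-th slot of a resource a height equal to its cost with $p$ users, and perturb the heights to break ties. Every strictly improving switch is then a jump along a link. By Lemma 4, improvement sequences on a path or a ring have at most $\binom n2N$ steps. On these networks this improves the bound $N^2n$ of [9] whenever $N\geq n/2$.

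## 5 Concluding Remarks and Future Work

For separable concave games and step sizes satisfying (3), the topology alone bounds the migration per unit mass. Paths and rings have the smallest worst case, and the ring is the only bridgeless network on which it is not exponential.

Several questions remain. We have not determined the growth of $\mu(\mathcal G)$ for general graphs with $n-\beta(\mathcal G)=o(n)$, such as a long path attached to a small clique. The exponent in Theorem 2 has not been optimized. It would also be useful to know whether the Smith protocol with fixed weights has polynomial migration on every graph.

## A Appendices

### A.1 Proof of Lemma 1

It suffices to treat one step $k$. Execute its nonzero flows one at a time, in non-decreasing order of the gaps $|f_i-f_j|$ at time $k$. By (3), the total outflow of node $i$ is at most $x_i[k]$, so all intermediate states lie in $\Delta$.

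Consider a flow from $i$ to $j$ with gap $d>0$. All flows executed up to and including it have gap at most $d$. They change $x_i$ by at most $\epsilon\ell_{ii}d<d/(2L)$, and therefore change the level of $i$ by less than $d/2$. The same holds at $j$. Hence $i$ is still strictly above $j$ after this flow. ■

### A.2 Proof of Lemma 2

The downhill conditions are finitely many strict inequalities. They survive if we mix all states with a small multiple of the uniform state, mollify the level functions, and add a small increasing linear function to each. With an arbitrarily small loss of migration, we may thus assume that all states are interior, and that each $h_i$ is smooth with derivative between two positive constants.

Choose $\epsilon$ so that (3) holds throughout $\Delta$ whenever $\phi\leq2$ and the weights are at most the nominal weights $w_{ij}$. During a transfer from $i$ to $j$, the quantity $\epsilon w_{ij}x_i(h_i-h_j)$ has a positive lower bound. We can therefore cut the transfers into finitely many downhill pieces $e$, of masses $q_e$, such that
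$$\lambda_e=\frac{q_e}{\epsilon w_{ij}x_i\big(h_i(x_i)-h_j(x_j)\big)}\in(0,1),$$
where $\mathbf x$ is the state just before $e$. The Smith protocol executes $e$ in one step if its link has weight $\lambda_ew_{ij}$ and all other links have weight zero. This proves the first case.

For the second case, list the initial mass of every node and its mass after each piece that involves it. These are distinct affine functions of $\mathbf x[0]\in\Delta$ and the $q_e$. After a small perturbation, all listed values are distinct. Choose a smooth function $\phi(x_i,x_j)\in[0,1]$ with the following values on ordered pairs of listed values. It equals $\lambda_e$ at the masses of the donor and the receiver just before $e$, and it equals zero at all other pairs.

By induction on time, each node always holds one of its listed values, and (2) executes a piece exactly when it is the next piece at both of its ends. The earliest unexecuted piece always has this property, so all pieces are executed in finite time. Finally, add a small positive constant to $\phi$. By continuity, the migration over this finite horizon changes arbitrarily little. ■

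### A.3 Proof of Lemma 3

The argument combines the total-variation-diminishing principle of one-dimensional schemes [7] with a level-set functional similar to those of $L^1$ total variation regularization [2].

Fix a downhill sequence. After a small perturbation and an extension, each $h_v$ is an increasing homeomorphism of $\mathbb R$. Let $X_v(t)=\max\{h_v^{-1}(t),0\}$ be the volume of tank $v$ below level $t$. For $D\subseteq\mathcal V$, let $\kappa(D)$ be the number of components that $D$ induces in $\mathcal H$. For $\mathbf g\in\mathbb R^n$, let $D_{\mathbf g}(t)=\{v:g_v>t\}$.

For each nonempty connected set $S$ of $\mathcal H$, define
$$\begin{aligned}\Psi_S(\mathbf g)&=\sum_{v\in\mathcal V}X_v(g_v)-\sum_{v\in S}\int\kappa(D_{\mathbf g}(t))\,dX_v(t)\\&=\sum_{v\notin S}X_v(g_v)+\sum_{v\in S}\int\Big(\mathbb 1[v\in D_{\mathbf g}(t)]-\kappa(D_{\mathbf g}(t))\Big)\,dX_v(t).\end{aligned}\tag{4}$$
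Call $\mathbf g$ *feasible* for $\mathbf x$ if $g_v\leq h_v(x_v)$ for all $v$. Let $\Phi_S(\mathbf x)$ be the supremum of $\Psi_S$ over feasible $\mathbf g$. A sufficiently low $\mathbf g$ gives $\Psi_S=0$, and the integrands in the last line of (4) are non-positive. Therefore
$$0\leq\Phi_S(\mathbf x)\leq\sum_{v\notin S}x_v.\tag{5}$$

Let $i,j$ be adjacent, with $i\in D$ and $j\notin D$. In a ring or a complete graph, neither removing $i$ from $D$ nor adding $j$ to $D$ increases $\kappa$. Consequently, if $\mathbf g'$ and $\mathbf g$ differ only at adjacent nodes $i,j$, then
$$g_i\geq g_i'\geq g_j'\geq g_j\implies\kappa(D_{\mathbf g'}(t))\leq\kappa(D_{\mathbf g}(t)),\quad\forall t.\tag{6}$$
Now let a downhill transfer of mass $q$ from $i$ to $j$ turn $\mathbf x$ into $\mathbf x'$.

*No $\Phi_S$ decreases.* Let $\mathbf g$ be feasible for $\mathbf x$. If $g_i\leq h_i(x_i')$, it is also feasible for $\mathbf x'$. Otherwise, put $\sigma=X_i(g_i)-x_i'\in(0,q]$ and change two coordinates:
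$$g_i'=h_i(x_i'),\qquad g_j'=h_j\big(X_j(g_j)+\sigma\big).$$
Then $g_j\leq g_j'\leq h_j(x_j')<g_i'<g_i$, so $\mathbf g'$ is feasible for $\mathbf x'$. The sum $\sum_vX_v(g_v)$ is unchanged, and (6) gives $\Psi_S(\mathbf g')\geq\Psi_S(\mathbf g)$.

*Some $\Phi_S$ increases by at least $q$.* Choose $\tau$ with $h_j(x_j')<\tau<h_i(x_i')$. Let $S$ be the component of $\{v:h_v(x_v)>\tau\}$ in $\mathcal H$ that contains $i$, and note that $j\notin S$. Given $\mathbf g$ feasible for $\mathbf x$, let $\tilde{\mathbf g}$ equal $\tau$ on $S$ and $\mathbf g$ elsewhere. Writing $D=D_{\mathbf g}(t)$, we check that no integrand in the last line of (4) decreases.

- For $t\geq\tau$, the new set is $D\setminus S$. No neighbor of $S$ outside $S$ belongs to $D$. If $D$ meets $S$, then $\kappa$ drops by at least one, while each indicator drops by at most one. Otherwise nothing changes.
- For $t<\tau$, the new set is $D\cup S$. If $D$ meets $S$, then $\kappa$ does not increase, because $S$ is connected. Otherwise $\kappa$ increases by at most one, and the indicator of every $v\in S$ increases by one.

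Thus $\Psi_S(\tilde{\mathbf g})\geq\Psi_S(\mathbf g)$. Next raise $\tilde g_j$ to $h_j(x_j')<\tau=\tilde g_i$. The result is feasible for $\mathbf x'$. The term $X_j$ increases by at least $q$, and by (6) no component count increases. Hence $\Phi_S(\mathbf x')\geq\Phi_S(\mathbf x)+q$.

Let $\mathbf y$ be the final state. Summing over the transfers and using (5), the migration is at most
$$\sum_S\Phi_S(\mathbf y)\leq\sum_{v\in\mathcal V}y_v\,\big|\{S:v\notin S\}\big|.$$
In a ring, the sets that avoid $v$ are the $\binom n2$ nonempty subpaths of a path with $n-1$ nodes. In a complete graph, they are all $2^{n-1}-1$ nonempty subsets of $\mathcal V\setminus\{v\}$. Lemma 1 completes the proof. ■

### A.4 Proof of Lemma 4

The worths used by a finite sequence are derived by a finite list of applications of Definition 2. We use induction on the length of this list, for all slot systems and jump sequences at once.

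*Links only.* Suppose that there are $K$ jumps, all along links. Let $2\zeta>0$ be smaller than every gap between slot heights, and let $\eta>0$ be small. Choose a continuous increasing $h_v$ that is within $\zeta$ of the height of the $p$-th slot of $v$ on $[p-1+\eta,\,p-\eta]$, for every $p$.

Start with masses equal to the token counts, and replace the $s$-th jump by a transfer of mass $1-2^{s-1}\eta$. Before this transfer, each mass differs from its token count by at most $(2^{s-1}-1)\eta$. If the jump goes from slot $p$ of $i$ to slot $p'$ of $j$, the transfer therefore ends with $x_i\geq p-1+\eta$ and $x_j\leq p'-\eta$. So it is downhill. Letting $\eta\to0$ and using Remark 2 gives $K\leq\mu(\mathcal G)N$.

*Induction step.* Fix a sequence of $K$ jumps with total worth $\Gamma$. We construct a sequence that does not use the last assignment in the list. Let $t_s$ be a height that allows the $s$-th jump. We may take these heights distinct. Surround the slot heights and the $t_s$ by pairwise disjoint intervals, and call $I_s$ the interval around $t_s$.

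For a large integer $Q$, replace each slot by $Q$ slots of the same node within its interval, and replace each token by $Q$ tokens. If jump $s$ has route $(a,b,U)$, add the following slots in $I_s$, from bottom to top:

1. a *drain slot* for each $u\in U$, with heights increasing with the distance from $u$ to $b$;
2. the slots of the gadget, in their original order, if the jump uses the last assignment;
3. a *feed slot* for each $u\in U$, with heights decreasing with the distance from $a$ to $u$.

Distances are measured along paths through $U$. The number of added slots is $O(1)$, meaning bounded independently of $Q$.

We simulate the jumps in order, and maintain that every token count equals $Q$ times the original count, up to $O(1)$. Before jump $s$, node $a$ then has at least $Q-O(1)$ tokens above $I_s$, and $b$ has at least $Q-O(1)$ vacancies below $I_s$. Each node of $U$ has $O(1)$ tokens above $I_s$ and $O(1)$ vacancies below it. We first reset $U$ in two phases.

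*Feeding.* While some node of $U$ has a vacancy below its feed slot, take such a node $u$ nearest to $a$, and a shortest path from $a$ to $u$. Let $z$ be the last node of $U$ on this path whose feed slot is occupied, or $z=a$ if there is none. Each node strictly between $z$ and $u$ has its feed slot as its lowest vacancy. The top token of $z$ can therefore descend, link by link, to $u$. This removes one vacancy below a feed slot and creates none.

*Draining.* Afterwards, while some node of $U$ has a token above its drain slot, take such a node $u$ nearest to $b$, and a shortest path from $u$ to $b$. Each intermediate node has its top token in its drain slot. Move one token toward $b$ across each link, beginning with the link at $b$. These jumps are allowed, and their net effect is to move one token from $u$ to $b$.

After $O(1)$ jumps along links, every node of $U$ is filled exactly through its drain slot. If jump $s$ uses the last assignment, run its gadget $Q/N_0-O(1)$ times. This is allowed because, in $U$, all slots below those of the gadget are full and all slots above them are empty. Otherwise, repeat the original jump $Q-O(1)$ times. In both cases the invariant on token counts is preserved.

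The new sequence has $QN$ tokens and total worth at least $Q\Gamma-O(1)$. By induction, $Q\Gamma-O(1)\leq\mu(\mathcal G)QN$. Let $Q\to\infty$. ■

### A.5 Proof of Theorem 1

Lemma 3 gives the upper bound, and it gives $\mu(\mathcal G)\leq\binom n2$ for paths and rings.

For the lower bounds we use a *chain rule*. Let $(a,b,U)$ be a route and let $u_1,\dots,u_p\in U$ be distinct. Suppose that consecutive nodes of $a,u_1,\dots,u_p,b$ are joined by routes whose middle sets lie in $U\setminus\{u_1,\dots,u_p\}$. Then $(a,b,U)$ is worth the sum of their worths. Indeed, give $u_1,\dots,u_p$ one slot each, at decreasing heights, and pass one token along the chain. In particular, a route is worth the length of any path from $a$ to $b$ through $U$.

Let $\mathcal T$ be a spanning tree. Suppose that $U$ is nonempty and connected in $\mathcal T$, and that distinct $a,b\notin U$ are adjacent to $U$ in $\mathcal T$. We claim that $(a,b,U)$ is worth $|U|+1$, and that it is worth $|U|+2$ unless $U\cup\{a,b\}$ induces a path in $\mathcal T$.

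The nodes $a,b$ are leaves of this induced tree. If it is a path, use the chain rule. Otherwise it has a third leaf $v\in U$. The set $U'=U\setminus\{v\}$ is nonempty, connected, and adjacent to $a$, $b$ and $v$. By induction on $|U|$, both $(a,v,U')$ and $(v,b,U')$ are worth $|U|$. Hence $(a,b,U)$ is worth $2|U|\geq|U|+2$.

Let $v_1$ be a centroid of $\mathcal T$, so that each component of $\mathcal T-v_1$ has at most $\lfloor n/2\rfloor=\lceil(n-1)/2\rceil$ nodes. This bound lets us list the other nodes as $v_2,\dots,v_n$ with consecutive nodes in different components. Within each component, list the nodes by increasing distance from $v_1$. Then
$$\big(v_j,\ v_{j+1},\ \{v_1,\dots,v_{j-1}\}\big),\qquad j=1,\dots,n-1,$$
is a route worth $j$. Give $v_j$ one slot at height $-j$, and move one token from $v_1$ to $v_n$ along these routes. Lemma 4 gives $\mu(\mathcal G)\geq\binom n2$.

If $\mathcal G$ is neither a path nor a ring, it has a node of degree at least three, and hence a spanning tree that is not a path. For that tree the last route is worth $n$, so $\mu(\mathcal G)\geq\binom n2+1$.

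If $\mathcal G$ has a dominating node, let $\mathcal T$ be a star. The same doubling argument shows that the $j$-th route is worth $2^{j-1}$. These worths sum to $2^{n-1}-1$. ■

### A.6 Proof of Lemma 5

Order $A=\{a_1,\dots,a_r\}$ so that each $a_j$ has a neighbor in $\{o,a_1,\dots,a_{j-1}\}$, and order $B$ likewise. Put
$$U_j=\{o,c,a_1,\dots,a_j,b_1,\dots,b_j\}.$$
We show that, for even $j\leq r-1$, the route $(a_{j+1},b_{j+1},U_j)$ and its reverse are worth $\gamma_j=4(4/3)^{j/2}$. For $j=0$, apply the chain rule to $(a_1,c,\{o\})$ and $(c,b_1,\{o\})$, each worth $2$. The reverse is symmetric.

Assume the claim for $j$, with $j+3\leq r$. Write $W=U_j$, write $a,a',a''$ for $a_{j+1},a_{j+2},a_{j+3}$, and define $b,b',b''$ similarly. The four routes
$$(b,a,W),\quad(a,b',W\cup\{b\}),\quad(b',a',W\cup\{a,b\}),\quad(a',b'',W\cup\{a,b,b'\})\tag{7}$$
are each worth $\gamma_j$. To see this, note that $a'$ is joined to $a$, and $b'$ to $b$, by a link or by a route through $W$. The node $b''$ is either joined to $b$ in one of these ways or adjacent to $b'$. The chain rule therefore applies to each of the last three routes, with a chain that contains $(a,b,W)$ or $(b,a,W)$.

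We now build a gadget for $(a'',b'',U_{j+2})$. Give the nodes $c,b,a,b',a'$ one slot each, at heights $5,4,3,2,1$, respectively. The other nodes have no slots. The gadget has three phases.

1. Fill $a'$, $a$ and $c$ from the source. Take them in order of distance from $a''$ within the connected set $W\cup\{a,a',a''\}$, and jump along shortest paths. The intermediate nodes are full or have no slots, so they are idle at height $6$.
2. Empty $a$ and $a'$ into the sink, while $c$ keeps its token. Take them in order of distance from $b''$ within the connected set $(U_{j+2}\setminus\{c\})\cup\{b''\}$, and jump along shortest paths. The intermediate nodes are empty, so they are idle at height $0$.
3. Move the remaining token from $c$ to $b$ through $W\setminus\{c\}$, which has no slots. Then move it along the four routes (7):
$$b\to a\to b'\to a'\to b''.$$
At each jump, all slots of the middle set are empty and higher than the token, so the jump is allowed.

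The gadget delivers three tokens, and its jumps are worth at least $4\gamma_j$ in total. Hence the route is worth $4\gamma_j/3=\gamma_{j+2}$. Exchanging $A$ and $B$ gives the reverse route.

The largest even $j\leq r-1$ satisfies $j\geq r-2$. Apply Lemma 4 to one jump along the corresponding route, with slots only at its two ends. This gives $\mu(\mathcal G)\geq\gamma_j\geq3(4/3)^{r/2}$. ■

### A.7 Proof of Theorem 2

Let $r=\lfloor(n-\beta(\mathcal G))/8\rfloor$. It suffices to prove $\mu(\mathcal G)\geq3(4/3)^{r/2}$. For $r=0$ this follows from Theorem 1. For $r\geq1$ we have $n\geq8r$, and by Lemma 5 it suffices to find a fork of size $r$. Suppose that there is none.

For a spanning tree $\mathcal T$, call the components of $\mathcal T-v$ the *branches* at $v$. Call $v$ *balanced* in $\mathcal T$ if every branch has at most $n-2r$ nodes. We claim that a node that is balanced in some spanning tree has degree exactly two in $\mathcal G$.

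Such a node $v$ has at least two branches. Suppose that its degree in $\mathcal G$ is at least three. If it has only two branches, add a non-tree link at $v$, and delete a link of the resulting cycle that is not incident to $v$. This splits one branch in two and keeps $v$ balanced. We may thus assume that there are at least three branches. Set aside a smallest branch, let $c$ be its node adjacent to $v$ in $\mathcal T$, and put $o=v$.

- Suppose that a remaining branch has at least $r$ nodes, and call it $A$. The other branches have at least $2r-1$ nodes in total. Without the smallest one, at least $r$ nodes remain, and these form $B$.
- Otherwise, all branches have fewer than $r$ nodes. Collect remaining branches into $A$ until $r\leq|A|<2r$. At least $n-3r\geq r$ nodes are left for $B$.

Deleting leaves trims $A$ and $B$ to size $r$. This gives a fork, a contradiction that proves the claim.

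Fix a spanning tree. Its centroid is balanced, since $n/2\leq n-2r$. If a balanced node has branches of sizes $s$ and $n-1-s$, with $s<n-2r$, then its neighbor in the second branch is also balanced. Walking from the centroid in both directions, we obtain a path $P$ of balanced nodes, one for each $s$ with $2r-1\leq s\leq n-2r$. It has $n-4r+2>\beta(\mathcal G)$ nodes, all of degree two in $\mathcal G$.

By the definition of $\beta$, some node of $P$ lies on a cycle $C$. Since the nodes of $P$ have degree two, $C$ contains all of $P$, and so it has at least $4r+2$ nodes. As $\mathcal G$ is connected and is not a ring, some node $v$ of $C$ has degree at least three.

Delete a link of $C$ opposite to $v$, leaving two arcs at $v$ with at least $2r$ further nodes each. Extend this path to a spanning tree. The two arcs lie in different branches at $v$, so $v$ is balanced. This contradicts the claim. ■
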